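# Calibration of Bounded-Rate Gillespie Simulators with Binary Responses and Memory: The Value of Knowing the Random Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

The efficiency theory of $L_2$ calibration for binary responses assumes an emulator whose error after $N$ runs is $o_p(N^{-1/2})$. Independent binary outputs alone cannot guarantee this. We study what is possible when the random numbers fed to the simulator are known. The simulator is a black box running Gillespie's direct method, with total rate bounded above and away from zero. Its rates are polynomial in the inputs and $s$-Hölder in the last $m$ waiting times.

Recording the random numbers is enough to meet the assumption. For a regular calibration problem with $n$ physical observations, $o(n)$ runs are then asymptotically as good as exact knowledge of the model. For $s\ge1$ we find the critical number of runs, including the leading constant in its exponent, for recorded, preselected and sequentially selected random numbers. It is a power of $n$ when $m$ is finite. When $m=\infty$ it is $n\exp\{-(1+o(1))\sqrt{cs\log n\log\log n}\}$, with $c=2,4,8$, respectively. For $s<1$ we solve the recorded case, where the polynomial saving disappears even for $m=1$. Only simulator runs are counted as cost.

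## 1 Introduction

A computer model usually contains parameters that cannot be measured in the laboratory. Calibration estimates them by comparing the model with physical data. Tuo and Wu (2015) defined the target as the minimizer of an $L_2$ distance and gave an efficient estimator. Motivated by T cell adhesion, Sung et al. (2020) extended this theory to binary responses. Their simulator uses the algorithm of Gillespie (1976) and reports whether adhesion has occurred.

Sung et al. take the number $N$ of runs to exceed the number $n$ of physical observations. Their Assumptions C1 and C2 require the emulator and its parameter gradient to have uniform error $o_p(N^{-1/2})$. If only inputs and outputs are kept, the runs are coin tosses. Not even a constant success probability can then be estimated that accurately, uniformly in its value.

A Gillespie simulation, however, is a deterministic function of a stream of random numbers, which the user can record or choose. This raises two questions. Does knowledge of the streams make C1 and C2 attainable? If so, how far below $n$ can $N$ be taken? We study these questions for simulators whose rates may depend on earlier waiting times. This is a simple way to allow memory, a phenomenon observed in adhesion assays (Zarnitsyna et al., 2007).

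Recent work on calibrating stochastic simulators chooses the inputs sequentially (Sürer, 2026; Zeng et al., 2026). The latter paper obtains error exponents approaching $1/2$ in the simulation budget. Choosing the random numbers is the subject of quasi-Monte Carlo. In fixed dimension, scrambled nets give error $o_p(N^{-1/2})$ for each square-integrable function (Owen, 1997). He and Wang (2015) give rates for discontinuous integrands, and Forneron (2019) applies scrambling to simulation-based estimation. For reaction networks, Beentjes and Baker (2019a) and Puchhammer et al. (2021) report empirical gains with fixed time steps. Beentjes and Baker (2019b) stratify exact simulation on a Poisson count, a device that we also use.

Our problem is also one of estimating a volume from membership queries. Optimal rates are known in fixed dimension for sets with smooth boundaries under random sampling (Korostelev and Tsybakov, 1993), and for convex bodies under adaptive queries (Cornelissen et al., 2025). For finite memory and $s\geq1$, our nonsequential exponent is the classical one for an $m$-dimensional boundary.

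Two features of a Gillespie simulator lie outside those theories. The number of random inputs is unbounded, and each waiting time feeds into later rates. They produce the subpolynomial rates below and the abrupt change at $s=1$. To our knowledge, these rates and the resulting calibration budgets are new.

Section 2 describes the experiments, and Section 3 states the results. Section 4 constructs the examples behind the lower bounds. Section 5 discusses limitations. The proofs are in the appendices.

## 2 Physical and Computer Experiments

### 2.1 Physical Experiment

Let $x\in\Omega=[-1,1]^d$ be the control variable and $\theta\in\Theta=[-1,1]^q$ the calibration parameter. Write $z=(x,\theta)$. We observe $n$ independent pairs $(x_i,y_i^p)$, with $x_i$ uniform on $\Omega$ and $\Pr(y_i^p=1\mid x_i)=\eta(x_i)$. If $p(x,\theta)$ is the success probability of the simulator, the target is

$$\theta^*=\arg\min_{\theta\in\Theta}\|\eta-p(\cdot,\theta)\|^2_{L_2(\Omega)}.\tag{1}$$

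We call the problem *regular* if the minimizer is unique and interior, and the criterion has a positive definite Hessian there.

### 2.2 Computer Simulation

There are $R$ reaction channels, and the time horizon is scaled to one. A history consists of the word $w\in\{1,\dots,R\}^j$ of reactions so far and their waiting times $t\in[0,1]^j$. A simulator is specified by rates $a_r(w,t;z)\ge0$ and labels $y(w)\in\{0,1\}$. Put $\bar a_r=a_1+\dots+a_r$ and $a=\bar a_R$.

A *stream* is a sequence $\omega=(E_j,U_j)_{j\ge1}$ with $E_j>0$, $\sum_jE_j=\infty$ and $U_j\in[0,1)$. A run starts from the empty history. With $\tau_{j-1}=t_1+\dots+t_{j-1}$, step $j$ is as follows.

1. If $E_j>a(1-\tau_{j-1})$, stop and return the label of the current word.
2. Otherwise set $t_j=E_j/a$, and append the channel $r$ for which $\bar a_{r-1}\le U_ja<\bar a_r$.

Denote the output by $Y(z,\omega)$. Under the nominal law $P$, the $E_j$ are standard exponential, the $U_j$ are uniform, and all are independent. Then $p(z)=\int Y(z,\omega)\,dP(\omega)$.

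Fix $R\ge3$, $0<\lambda<\Lambda$, $B>0$, $s>0$, $m\in\{1,2,\dots,\infty\}$ and an integer $\nu\ge q$. The class $\mathcal S$ consists of the simulators satisfying the following conditions.

- **S1:** $\lambda\le a(w,t;z)\le\Lambda$.
- **S2:** Each $a_r(w,\cdot\,;z)$ depends on at most the last $m$ waiting times. Its partial derivatives of orders $1,\dots,\lceil s\rceil-1$ are bounded by $B$. Those of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $B$ in the maximum norm.
- **S3:** Each $a_r(w,t;\cdot)$ is a polynomial of degree at most $\nu$ in each coordinate.

An absorbing state is represented by further reactions that leave the label unchanged. Condition S3 covers mass-action rate constants multiplied by a contact time. Markov simulators satisfy S2 for all $s$ and $m$. Dependence on earlier waiting times is familiar from the duration models of Engle and Russell (1998).

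The user knows the constants of the class, but not the rates or labels. A run reveals only its binary output. We compare three designs with at most $N$ runs.

- **Recorded:** The inputs are chosen in advance. The streams are independent draws from $P$ and are observed.
- **One-shot:** Inputs and streams are chosen, possibly at random, before any output is seen.
- **Sequential:** Each input and stream may also depend on earlier outputs.

## 3 Calibration with Known Random Numbers

The emulator is built in three steps. First, the streams are stratified by an upper bound on the number of reactions. Second, in each stratum some runs are used to learn the map $\omega\mapsto Y(z,\omega)$, and the others estimate the integral of the residual. A sequential design repeats this step on shrinking regions where the map is still uncertain. Third, the estimates on a grid of inputs are interpolated.

We measure error by

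$$\|f\|_*=\sup_z|f(z)|+\sup_z|\nabla_\theta f(z)|.$$

Assumptions C1 and C2 of Sung et al. (2020) say that $\|\hat p_N-p\|_*=o_p(N^{-1/2})$. Write $L=\log N$, and define the gain $G(N)$ by Table 1.

| Memory | Recorded | One-shot | Sequential |
|---|---|---|---|
| $s\ge1$, $m<\infty$ | $\dfrac{s}{s+m}L$ | $\dfrac{s}{s+m}L$ | $\min\left(1,\dfrac{2s}{m}\right)L$ |
| $s\ge1$, $m=\infty$ | $\sqrt{2sL\log L}$ | $\sqrt{4sL\log L}$ | $\sqrt{8sL\log L}$ |
| $s<1$, any $m\ge1$ | $\dfrac{\log L\,\log\log L}{\log(1/s)}$ | not determined | not determined |

**Table 1:** *The gain $G(N)$ in the seven cases solved in this paper.*

**Theorem 3.1.** *In each of the seven cases, as $N\to\infty$,*

$$\inf\ \sup_{\mathcal S}\ \mathbb E\|\hat p_N-p\|_*^2=N^{-1}\exp\{-(1+o(1))G(N)\},$$

*where the infimum is over all designs of the given type and all emulators. The lower bound holds already for the squared error at any one input.*

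Since $G(N)\to\infty$, recorded streams suffice for C1 and C2, whatever the values of $s$ and $m$.

Now let $\hat\eta_n$ be any estimator with $\|\hat\eta_n-\eta\|_{L_2(\Omega)}=o_p(1)$, and put

$$\hat\theta_n\in\arg\min_{\theta\in\Theta}\|\hat\eta_n-\hat p_N(\cdot,\theta)\|_{L_2(\Omega)},\qquad
\tilde\theta_n\in\arg\min_{\theta\in\Theta}\|\hat\eta_n-p(\cdot,\theta)\|_{L_2(\Omega)}.$$

The second estimator requires exact knowledge of $p$.

**Theorem 3.2.** *Consider one of the seven cases. Let $N=N(n)\to\infty$ and fix $\varepsilon\in(0,1)$.*

*(i) Suppose $n\le Ne^{(1-\varepsilon)G(N)}$, and use the emulator of Appendix A. For every simulator in $\mathcal S$ and every $\eta$ that give a regular problem,*

$$\hat\theta_n-\tilde\theta_n=o_p(n^{-1/2}).$$

*(ii) Suppose $n\ge Ne^{(1+\varepsilon)G(N)}$. Take any sequence of designs of the given type, which may depend on the physical data, and any estimators $\check\theta_n$. Then there is one fixed simulator in $\mathcal S$, with a regular problem, for which $\sqrt n(\check\theta_n-\theta^*)$ is not bounded in probability. This holds even with $\eta$ a known constant and $p(\cdot,\theta^*)=\eta$.*

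By (i), $\hat\theta_n$ inherits any root-$n$ limit law of $\tilde\theta_n$. In particular, it has the efficient normal limit of Sung et al. (2020, Theorem 3.1) whenever $\tilde\theta_n$ does. Part (ii) shows that no other method can work with an essentially smaller budget.

The critical budget solves $Ne^{G(N)}=n$. In the first row of Table 1 it is $n^{(s+m)/(2s+m)}$ for recorded and one-shot designs, and $n^{\max\{1/2,\,m/(2s+m)\}}$ for sequential designs. In the other rows it is $ne^{-(1+o(1))G(n)}$. Thus unlimited memory with $s\ge1$ rules out every polynomial saving, although each added degree of control improves the constant.

The change at $s=1$ is abrupt. With recorded streams and $m=1$, Lipschitz memory requires $n^{2/3+o(1)}$ runs. For every $s<1$, the requirement is

$$n\,(\log n)^{-(1+o(1))\log\log\log n/\log(1/s)}.$$

## 4 Least Favorable Examples

The examples share a skeleton. Unless stated otherwise, the total rate is $\lambda$, only channel 1 is active, and the label is 0. Put $\zeta(z)=q^{-1}\sum_{j=1}^q\theta_jx_1^{j-1}$.

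- At the empty word, channels 1, 2 and 3 have probabilities $1/2$, $(1+\zeta)/4$ and $(1-\zeta)/4$.
- Words beginning with 2 have label 1.
- At each word $1^j$ with $j\ge1$, channels 1 and 2 have probability $1/2$ each.

*Branch $b$* consists of the words beginning with $1^{b-1}2$. We change rates and labels only in branches $b\ge b_0$, and the changes do not involve $z$. With $c_\lambda=1-e^{-\lambda}$,

$$p(z)=c_\lambda\{1+\zeta(z)\}/4+\Delta,\qquad 0\le\Delta\le2^{1-b_0},\tag{2}$$

where $\Delta$ is the probability of returning 1 from within a branch. Fix $b_0$ with $2^{1-b_0}\le c_\lambda/(8q)$, and let $\eta\equiv c_\lambda/4$. The monomials $x_1^{j-1}$ are linearly independent, so the problem is regular, with

$$\theta^*=(-4q\Delta/c_\lambda,0,\dots,0),\qquad p(\cdot,\theta^*)=\eta.\tag{3}$$

Both emulation and calibration therefore require estimating $\Delta$.

**Proposition 4.1.** *Consider one of the seven cases, and fix $b\ge b_0$ and $\varepsilon>0$. For every large $N$ there is a prior on the contents of branch $b$, respecting S1–S3, with the following property. Whatever the contents of the other branches, every design of the given type and every estimator satisfy*

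$$\Pr\left\{(\hat\Delta-\Delta)^2\ge N^{-1}e^{-(1+\varepsilon)G(N)}\right\}\ge1/4.$$

*The probability includes the prior.*

We now describe the priors. Throughout, $\kappa>0$ is a small constant depending only on the class.

### 4.1 Example with Smooth Memory

Take integers $1\le k\le m$ and $v\ge1$. Divide $[0,1/(2k)]^k$ into $M=v^k$ cubes of side $\ell=1/(2kv)$. Fix a nonzero smooth function $\varphi$ with values in $[0,1]$ and compact support in $(0,1)$. Let $\phi_i$ be the $k$-fold tensor product of $\varphi$, rescaled to cube $i$ and multiplied by $A=\kappa\ell^s/k$.

After entering the branch, the run makes $k$ reactions at rate $\lambda$, with waiting times $t\in[0,1]^k$. The next reaction has rate

$$\lambda+\rho+\sum_{i=1}^M\xi_i\phi_i(t),$$

and the label is 1 from that reaction on. The $\xi_i$ are independent fair bits. The offset $\rho$ is independent of them and uniform on $\{jA:0\le j<\lfloor(\Lambda-\lambda)/A\rfloor\}$. It prevents a one-shot design from aiming at the bumps.

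The bumps have disjoint supports, and their partial derivatives of order $r\le\lceil s\rceil$ are at most $CA\ell^{-r}$, with $C$ independent of $k$. The Hölder constant in S2 is therefore at most $2CkA\ell^{-s}=2C\kappa$. Hence S1–S3 hold for small $\kappa$.

### 4.2 Example with a Rare Channel

Let $M=2N$, and draw $i$ uniformly from $\{1,\dots,M\}$. At the word $1^{b-1}2$, channels 1, 2 and 3 have probabilities $(i-1)/M$, $1/M$ and $(M-i)/M$. All words that continue with channel 2 receive the label $\xi$, an independent fair bit.

### 4.3 Example with Rough Memory

Let $s<1$ and $k=\lceil\log L/\log(1/s)\rceil$. Define scales and amplitudes by

$$\ell_0=N^{-3},\qquad A_j=\kappa\ell_j^s,\qquad\ell_{j+1}=A_j/L^2.$$

Let $g_0$ interpolate linearly between independent uniform $[0,1]$ values at the knots $0,\ell_0,2\ell_0,\dots$. For $j\ge1$, let $g_j(t)=\operatorname{dist}(t/\ell_j,2\mathbb Z)$, a triangular wave.

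The branch starts with $k$ reactions, each with a rate determined by the preceding waiting time:

$$T_0=E_b/\lambda,\qquad X_j=g_j(T_j),\qquad T_{j+1}=\frac{E_{b+j+1}}{\lambda+A_jX_j}\quad(0\le j<k).$$

Put $X_k=g_k(T_k)$. Reaction $b+k+1$ has total rate $\lambda$. It uses channel 1 with probability $A_kX_k+\xi h$, and channel 2 otherwise. Here $\xi$ is an independent fair bit, and $h\le1/2$ is chosen in Appendix B. The label in this branch is 1 exactly when that reaction has occurred through channel 1.

Each $g_j$ takes values in $[0,1]$ and is $1/\ell_j$-Lipschitz, so $A_jg_j$ is $s$-Hölder with constant $\kappa$. Hence S1–S3 hold with $m=1$ for small $\kappa$.

The function $g_0$ is too finely detailed to be learned from $N$ runs, and its direct effect is tiny. Each later reaction raises the size of this effect roughly to the power $s$. After about $\log\log N/\log(1/s)$ reactions, the output is noisy even to an observer who knows the stream.

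## 5 Summary and Concluding Remarks

Knowledge of the random numbers makes the emulator assumptions of binary $L_2$ calibration attainable on $\mathcal S$, and permits fewer simulator runs than physical observations. Theorem 3.2 identifies the limit of this improvement in seven cases.

Two entries of Table 1 remain open. For $s<1$ and chosen streams, the proof in Appendix A gives twice the gain of the recorded design, but we have no matching lower bound. The argument for Section 4.3 does not extend, because a designer can reuse the same value of $T_0$.

The results are asymptotic and count only simulator runs. Our emulators search very large finite lists and are not proposed as practical algorithms. The model covers one contact simulated by the direct method, with rates that are constant between reactions. Finally, the lower bounds concern the black-box class $\mathcal S$. They do not apply to the particular adhesion simulator of Sung et al., or to a user who can inspect the trajectories.

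## Appendix A: Asymptotic Results for Computer Experiment Modeling

Positive constants $C,c$ depend only on the class and may change between occurrences. In every case of Table 1, $L^C=e^{o(G(N))}$. Set $(\alpha,\beta)=(1,1)$, $(2,1)$ and $(2,2)$ for recorded, one-shot and sequential designs, respectively. The second row of the table is then $G=\sqrt{2\alpha\beta sL\log L}$.

Fix $z$ and suppress it. Define

$$K=\max\{k\ge0:E_1+\dots+E_k\le\Lambda\}.$$

Under $P$, this variable is Poisson, with probabilities $\pi_k=e^{-\Lambda}\Lambda^k/k!$. By S1, a run has at most $K$ reactions. Under $P_k=P(\cdot\mid K=k)$, the vector $(E_1,\dots,E_k)$ is uniform on a simplex of volume $\Lambda^k/k!$, and the $U_j$ are still independent uniforms. For $k\ge1$, put

$$s_0=\min(s,1),\qquad k_m=\min(k,m),\qquad\sigma_k=s\,s_0^k/k_m.$$

**Lemma A.1.** *For $k\ge1$ and $J\ge1$ there is a list of at most $\exp\{C^kJ\log(2J)\}$ pairs $(f,D)$ with the following properties. Each $f$ is a binary function on $\{K=k\}$, and each $D$ is a set with $P_k(D)\le C^kJ^{-\sigma_k}$. For every simulator in $\mathcal S$, some pair satisfies $Y=f$ on $\{K=k\}\setminus D$.*

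*Proof.* We first discretize the rates, as in Kolmogorov and Tikhomirov (1959). Let $\delta=J^{-s/k_m}$. A rate at a word of length less than $k$ has at most $k_m$ active variables. Divide its domain into at most $2^kJ$ cubes of side $1/\lceil\delta^{-1/s}\rceil$. At one corner of each cube, round the rate and its derivatives of order less than $s$ to multiples of $\delta$. This gives at most $(k+1)^s$ numbers per cube, each with at most $C/\delta$ possible values.

Group the simulators by these numbers and by their labels on words of length at most $k$. The number of groups obeys the stated bound. By Taylor's theorem, corresponding partial sums $\bar a_r$ within a group differ uniformly by at most $C^k\delta$.

Choose a representative of each group, and let $f$ be its output. Run it and another member of the group on the same stream with $K=k$. While both runs have made the same $j$ reactions, let $\chi_j=\sum_{i\le j}|t_i-t_i'|$. By S2, their partial sums at step $j$ differ by at most $C^k\delta+RB\chi_{j-1}^{s_0}$. Since $|t_j-t_j'|\le\Lambda\lambda^{-2}|a-a'|$,

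$$\chi_j\le\chi_{j-1}+C^k\delta+C\chi_{j-1}^{s_0}.$$

Induction gives $\chi_j\le C^{k+j}\delta^{s_0^j}$. Therefore, at any step $j\le k$ up to the first disagreement, the thresholds $a(1-\tau_{j-1})$ and $\bar a_r/a$ of the two runs differ by at most

$$\delta'=C^k\delta^{s_0^k}=C^kJ^{-\sigma_k}.$$

Let $D$ be the set of streams for which, at some step $j\le k$ reached by the representative, $E_j$ or $U_j$ is within $\delta'$ of one of its thresholds. Outside $D$, the runs make the same decisions and return the same label.

The thresholds at step $j$ depend only on earlier coordinates. Integrating first over $E_j$ or $U_j$ gives

$$P_k(D)\le k(2k\delta'/\Lambda+2R\delta')\le C^kJ^{-\sigma_k}.\qquad\square$$

Part (a) of the next lemma uses a learned control variate, a standard device (see Blanchet et al., 2023). Part (b) applies it at a sequence of scales.

**Lemma A.2.** *Let $k\ge1$ and $u\ge2$ be integers. The integral $\int Y\,dP_k$ has an unbiased estimator*

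*(a) based on $2u$ independent streams from $P_k$, with variance at most $C^k(\log u)\,u^{-1-\sigma_k/(1+\sigma_k)}$;*

*(b) based on at most $Cu\log u$ sequential runs, with variance at most $C^k(\log u)^2\,u^{-1-\min(1,2\sigma_k)}$.*

*Proof.* Take a list from Lemma A.1, of size $e^H$, and draw $u$ streams from a law $Q$ on $\{K=k\}$. Select the first pair $(f,D)$ for which $f$ agrees with all the observed outputs outside $D$. Such a pair exists. A fixed pair with $Q(\{Y\ne f\}\setminus D)>t$ agrees with the sample with probability at most $e^{-ut}$. A union bound (Blumer et al., 1987) and integration over $t$ give

$$\mathbb E\,Q(\{Y\ne f\}\setminus D)\le(H+1)/u.\tag{4}$$

(a) Take $Q=P_k$ and $J=u^{1/(1+\sigma_k)}$. Select a pair with the first $u$ streams. Add to $\int f\,dP_k$ the average of $Y-f$ over the other $u$ streams. The result is conditionally unbiased. By (4), its variance is at most

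$$u^{-1}\{C^kJ^{-\sigma_k}+(H+1)/u\},$$

which gives the stated bound.

(b) Let $S_0=\{K=k\}$ and $I=\lceil\log_2u\rceil$. In round $i\le I$, select $(f_i,D_i)$ using $J=2^i$ and $Q_i=P_k(\cdot\mid S_{i-1})$. Set $S_i=S_{i-1}\cap D_i$, and stop early if this set is null. Then

$$\int Y\,dP_k=\sum_{i=1}^I\int_{S_{i-1}\setminus D_i}f_i\,dP_k+\sum_{i=1}^I\int_{S_{i-1}\setminus D_i}(Y-f_i)\,dP_k+\int_{S_I}Y\,dP_k.$$

The first sum is known. Estimate term $i$ of the second sum with $u$ fresh draws from $Q_i$. Estimate the last integral with $u$ fresh draws from $P_k(\cdot\mid S_I)$. Given the selected pairs, the errors are independent and centered.

Since $P_k(S_i)\le C^k2^{-i\sigma_k}$, inequality (4) bounds the total variance by

$$C^k\frac{\log u}{u^2}\sum_{i=1}^I2^{(i-1)(1-2\sigma_k)}+C^ku^{-1-2\sigma_k}.$$

Each summand is at most $u^{\max(0,1-2\sigma_k)}$, because $2^{i-1}\le u$. $\square$

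**Proposition A.3.** *In each of the seven cases, $N$ runs estimate $p(z)$ with mean squared error at most $N^{-1}e^{-(1+o(1))G(N)}$, uniformly over $z$ and $\mathcal S$.*

*Proof.* Let $k_*$ be the largest $k$ with $\pi_k\ge L^2/N$. Then $k_*=O(L/\log L)$. For large $N$, all $k\le k_*$ satisfy $\pi_k\ge L^2/N$, and $P(K>k_*)\le2L^2/N$. We drop the strata $k>k_*$ and combine the others with weights $\pi_k$. On $\{K=0\}$ the output is constant, so one run suffices there.

In the recorded design, every retained stratum receives at least $N\pi_k/2$ streams, except with probability at most $(k_*+1)e^{-L^2/8}$ by Chernoff's bound. Return 0 on the exceptional event. Otherwise condition on the values of $K$ and apply Lemma A.2(a) with $u=\lfloor N\pi_k/4\rfloor$.

In the one-shot and sequential designs, apply (a) and (b), respectively, with $u=\lfloor N/L^2\rfloor$ in every stratum. This uses $O(N/\log L)$ runs.

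Let $\gamma_k=\min(1,2\sigma_k)$ for the sequential design and $\gamma_k=\sigma_k/(1+\sigma_k)$ for the others. For all three, the mean squared error is at most

$$\frac{L^C}{N}\max_{1\le k\le k_*}C^k\pi_k^{\alpha-\gamma_k}N^{-\gamma_k}+\frac{CL^4}{N^2}.\tag{5}$$

The last term is within the claimed bound, since $G\le L$ for large $N$.

In the first row of Table 1, $\sigma_k\ge s/m$, so $\gamma_kL\ge G$. Also $C^{k_*}=N^{o(1)}$ and $\pi_k^{\alpha-\gamma_k}\le1$. The claim follows.

In the other rows, $\gamma_k\le C/k$, so $\pi_k^{-\gamma_k}\le C^k$. By (5), it is enough to show that

$$\min_{k\ge1}\{\alpha k\log k-Ck+\gamma_kL\}\ge(1-o(1))G.\tag{6}$$

Note that $\alpha k\log k-Ck$ is bounded below.

In the second row, $\gamma_k\ge\beta s/(\beta s+k)$. If $k\le\sqrt L/\log L$, then $\gamma_kL/G\to\infty$ uniformly. For larger $k$, the expression in (6) is at least

$$(1-o(1))\left(\frac{\alpha k\log L}{2}+\frac{\beta sL}{k}\right)\ge(1-o(1))\sqrt{2\alpha\beta sL\log L}.$$

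In the third row, $\gamma_k\ge cs^k/k$. Fix $\varepsilon\in(0,1)$. If $k\le(1-\varepsilon)\log L/\log(1/s)$, then $\gamma_kL\ge cL^\varepsilon/\log L$, which dominates $G$. For larger $k$,

$$\alpha k\log k-Ck\ge\alpha(1-\varepsilon-o(1))\frac{\log L\,\log\log L}{\log(1/s)}.$$

Letting $\varepsilon\downarrow0$ proves (6). $\square$

*Proof of the upper bound in Theorem 3.1.* Summing the densities of the histories gives

$$p(z)=\sum_{k\ge0}\sum_{|w|=k}y(w)\int_{t\ge0,\ \tau_k\le1}e^{-(1-\tau_k)a(w,t;z)}\prod_{j=1}^ka_{w_j}(w_{<j},t_{<j};z)\,e^{-t_ja(w_{<j},t_{<j};z)}\,dt.$$

By S1, S3 and equivalence of norms on polynomials of bounded degree, all rates are bounded by a constant $\Lambda'$ on the complex polydisc of radius 8. The series is dominated there by $e^{R\Lambda'}\sum_k(R\Lambda')^k/k!$. Thus $p$ is holomorphic in the polydisc and bounded uniformly over $\mathcal S$. By Cauchy's estimates, its Taylor polynomial of degree $\lceil L\rceil$ in each coordinate is within $CN^{-2}$ of $p$ in $\|\cdot\|_*$.

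Take the tensor Chebyshev grid of that degree, which has at most $L^C$ nodes. Divide the runs equally among the nodes, apply Proposition A.3 at each, and let $\hat p_N$ interpolate the estimates.

The Chebyshev Lebesgue constant is logarithmic in the degree. By Markov's polynomial inequality, differentiation multiplies the supremum norm by at most the squared degree. Interpolation therefore has norm at most $L^C$ from the maximum norm at the nodes to $\|\cdot\|_*$, and it reproduces the Taylor polynomial. Hence

$$\mathbb E\|\hat p_N-p\|_*^2\le L^C\sum_{z\text{ in the grid}}\mathbb E\{\hat p_N(z)-p(z)\}^2+L^CN^{-4}.$$

Since $G(N/L^C)\sim G(N)$ and $L^C=e^{o(G)}$, the upper bound follows. $\square$

## Appendix B: Proof of Proposition 4.1

In this appendix, constants may also depend on $b$. The other branches are fixed and may be revealed to the estimator.

### B.1 Smooth memory

We use the prior of Section 4.1 and the random-sign argument of Bakhvalov (1959). Let $S_{i,\rho}$ be the set of streams that complete $b+k$ reactions along the branch and satisfy

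$$(\lambda+\rho)(1-\tau_{b+k})<E_{b+k+1}\le\{\lambda+\rho+\phi_i(t)\}(1-\tau_{b+k}).$$

The first $b+k$ waiting times equal $E_j/\lambda$, so these sets do not depend on the bits. They are disjoint over all pairs $(i,\rho)$. Given $\rho$, the output is a known function plus $\sum_i\xi_i1_{S_{i,\rho}}$. Likewise, $\Delta$ is a known number plus $\sum_i\xi_iP(S_{i,\rho})$.

The density of $t$ is $\lambda^k\exp(-\lambda\sum_jt_j)$, so $P(S_{i,\rho})\le\lambda^k\int\phi_i$. Restricting to $\tau_b\le1/4$ gives $1-\tau_{b+k}\ge1/4$ on the support of $\phi_i$, and hence $P(S_{i,\rho})\ge c\lambda^k\int\phi_i$. Consequently

$$P(S_{i,\rho})=e^{O(k)}k^{-k}v^{-k-s}.\tag{7}$$

Call $i$ *visited* if one of the $N$ streams lies in $S_{i,\rho}$ for the true $\rho$. The expected number of visited indices is at most:

- $N$ for a sequential design;
- $CNv^{-s}$ for a one-shot design, because the streams are independent of $\rho$ and each lies in at most one of the sets;
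- $NC^kk^{-k}v^{-s}$ for a recorded design, by (7).

All three bounds have the form $NC_1^kk^{-(2-\alpha)k}v^{-(2-\beta)s}$. Suppose $k\log k=o(L)$, and take the least integer $v$ with

$$v^{k+(2-\beta)s}\ge4NC_1^kk^{-(2-\alpha)k}.\tag{8}$$

The two sides differ by a factor of at most $2^{k+s}$, and $M=v^k\to\infty$. The expected number of visited indices is now at most $M/4$. With probability at least $1/2$, the number $M'$ of unvisited indices is therefore at least $M/2$.

Reveal $\rho$, and reveal each bit when its index is visited. Given all this information, the unvisited bits are still independent and fair. Let $\mu$ be the smallest of the masses in (7). The inequality of Erdős (1945) states that a sum of $M'$ independent fair bits, with coefficients at least $\mu$, falls in a given half-open interval of length $\mu$ with probability at most

$$2^{-M'}\binom{M'}{\lfloor M'/2\rfloor}\le1/\sqrt{M'}.$$

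For $M'\ge16$, it follows that $|\hat\Delta-\Delta|\ge\mu\sqrt{M'}/8$ with conditional probability at least $1/2$. By (7) and (8), with overall probability at least $1/4$,

$$(\hat\Delta-\Delta)^2\ge\frac1N\exp\left\{-\alpha k\log k-(1+o(1))\frac{\beta sL}{k+(2-\beta)s}-Ck\right\}.$$

For $m=\infty$, take $k=\lceil\{2\beta sL/(\alpha\log L)\}^{1/2}\rceil$. The first two terms in the exponent are then each $-(1+o(1))G/2$, and $k=o(G)$. This proves the second row of Table 1.

For $m<\infty$, take $k=m$. This proves the first row, except for sequential designs with $2s>m$.

### B.2 A rare channel

In the remaining case of the first row, $G=L$. Use the prior of Section 4.2. The streams that select the rare channel form a set of probability $c/N$, and these sets are disjoint for the $2N$ values of $i$.

When $\xi=0$, the outputs do not depend on $i$. The streams that the design would choose under $\xi=0$ therefore miss the true set with probability at least $1/2$. On that event, both values of $\xi$ give the same data, while their values of $\Delta$ differ by $c/N$. The error is thus at least $c/(2N)$ with probability at least $1/4$.

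### B.3 Rough memory

Use the prior of Section 4.3 and recorded streams. Since $k=O(\log L)$, any factor $C^k$ is at most a fixed power of $L$. The recursion for the scales gives $\log(1/\ell_j)\le3s^jL+C\log L$, so $A_k\ge L^{-C}$.

*Step 1: the final threshold has a bounded density.* This step is a version of Poincaré's method of arbitrary functions (Engel, 1992). Fix a stream and regard $g_0$ as random. The variable $X_0$ is a convex combination of two independent uniforms, so its density is at most 2.

Suppose $X_j$ has density at most $\Gamma_j$, and write $E=E_{b+j+1}$. Then $T_{j+1}$ has density at most $\Gamma_j\Lambda^2/(EA_j)$, supported on an interval of length at most $EA_j/\lambda^2$. This interval meets at most $EA_j/(\lambda^2\ell_{j+1})+2$ linear pieces of $g_{j+1}$, each of slope $\pm1/\ell_{j+1}$. The density of $X_{j+1}$ is therefore at most

$$\Gamma_j\Lambda^2\left(\frac1{\lambda^2}+\frac{2\ell_{j+1}}{EA_j}\right)\le C\Gamma_j\left(1+\frac1{L^2E}\right).$$

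It follows that $A_kX_k$ has density at most

$$\Gamma=L^C\prod_{j=1}^k\left(1+\frac1{L^2E_{b+j}}\right).\tag{9}$$

*Step 2: one run carries little information about $\xi$.* Let $f:\mathbb R\to[0,1]$ be monotone and $\Gamma$-Lipschitz, with $\Gamma\ge1$. For $0<h\le1/2$,

$$\int_0^1\left(\sqrt{f(u-h)}-\sqrt{f(u)}\right)^2du\le C\Gamma h^2\log(1/h).\tag{10}$$

To see this, put $\tilde f=f+h^2$. We have $0\le\sqrt{\tilde f}-\sqrt f\le h$, and $(\sqrt x-\sqrt y)^2\le\frac14(x-y)\log(x/y)$ for $x,y>0$. So the integrand is at most

$$2h^2+\Gamma h\,|\log\tilde f(u-h)-\log\tilde f(u)|.$$

By monotonicity, the absolute value integrates to at most $h\log(1+h^{-2})$. This proves (10).

Now fix all coordinates of the stream except $U=U_{b+k+1}$. If $U_1,\dots,U_b$ do not select the branch, the output is known. Otherwise, after averaging over $g_0$, the output is Bernoulli with mean $F(U-\xi h)$, where

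$$F(u)=\Pr\nolimits_{g_0}\{A_kX_k>u,\ \text{reaction }b+k+1\text{ occurs by time }1\}.$$

The timing event involves neither $U$ nor $\xi$. Thus $F$ is monotone and, by (9), $\Gamma$-Lipschitz. It vanishes identically unless $\sum_{j=1}^kE_{b+j}\le\Lambda$.

Let $\mathcal H^2$ be the squared Hellinger distance between the laws of one stream–output pair under $\xi=0$ and $\xi=1$. Apply (10) to $F$ and $1-F$. For $N^{-1/2}\le h\le1/2$,

$$\mathcal H^2\le\mathbb E\left[1\Big\{\sum_{j=1}^kE_{b+j}\le\Lambda\Big\}\min(2,C\Gamma h^2L)\right].$$

Since $Nh^2\ge1$, each term $1/(L^2E_{b+j})$ in (9) may be truncated at $N$ in this bound. The indicator is at most $\exp\{k\Lambda-k\sum_jE_{b+j}\}$, and it forces each $E_{b+j}\le\Lambda$. Hence

$$\mathcal H^2\le L^Ch^2\left[\int_0^\Lambda\left\{1+\min\left(N,\frac1{L^2t}\right)\right\}e^{-kt}\,dt\right]^k\le L^Ch^2\left(\frac1k+\frac CL\right)^k\le L^{C_2}h^2k^{-k}.$$

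Choose $h^2=k^kL^{-C_2-1}/N$. This lies in $[1/N,1/4]$ for large $N$, because $k^k=N^{o(1)}$ and $k^k$ eventually exceeds every fixed power of $L$. With this choice, $N\mathcal H^2\le1/L$.

*Step 3: the runs are nearly independent.* With probability at least $1-CN^2\ell_0$, the $N$ values of $T_0$ are more than $2\ell_0$ apart. They then involve disjoint sets of knots of $g_0$, so the outputs are independent given the streams and $\xi$. For either value of $\xi$, the law of the data is therefore within $C/N$ in total variation of the product of the one-run laws. By Step 2, the total variation distance between the two laws of the data tends to zero.

*Step 4: the targets are separated.* For every $g_0$, changing $\xi$ from 0 to 1 increases $\Delta$ by $h$ times the probability that reaction $b+k+1$ occurs in the branch. That probability is at least

$$2^{-b}P(E_1+\dots+E_{b+k+1}\le\lambda)\ge c^kk^{-k}.$$

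The difference $\delta_N$ between the two conditional means of $\Delta$ thus satisfies

$$\delta_N^2\ge L^{-C}k^{-k}/N=N^{-1}e^{-(1+o(1))G}.$$

Only $N^3+1$ knots affect $\Delta$, and changing one of them changes $\Delta$ by at most $C\ell_0$. The Efron–Stein inequality gives $\operatorname{Var}(\Delta\mid\xi)\le CN^{-3}=o(\delta_N^2)$. So $\Delta$ is within $\delta_N/4$ of its conditional mean with probability tending to one.

If also $|\hat\Delta-\Delta|<\delta_N/4$, the conditional mean nearest to $\hat\Delta$ identifies $\xi$. By Step 3, no rule identifies $\xi$ with probability above $1/2+o(1)$. Therefore

$$\Pr(|\hat\Delta-\Delta|\ge\delta_N/4)\ge1/2-o(1),$$

which completes the proof. $\square$

By (2), an estimator of $p(z)$ at any one input gives an estimator of $\Delta$ with the same error. Proposition 4.1, with $b=b_0$ and $\varepsilon\downarrow0$, therefore proves the lower bound in Theorem 3.1.

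## Appendix C: Proof of Theorem 3.2

(i) The upper bound in Theorem 3.1 gives

$$n\,\mathbb E\|\hat p_N-p\|_*^2\le e^{-(\varepsilon+o(1))G}\to0.$$

Let $\Psi$ be the criterion in (1). Let $\hat\Psi$ and $\tilde\Psi$ be the squared distances minimized by $\hat\theta_n$ and $\tilde\theta_n$. Both converge uniformly to $\Psi$ in probability, so both estimators are consistent. Since $p$ is smooth, $\nabla^2\tilde\Psi$ also converges uniformly to $\nabla^2\Psi$ in probability.

With probability tending to one, both estimators lie in a fixed interior ball on which $\nabla^2\tilde\Psi\succeq c_0I$ for some $c_0>0$. On that event, $\nabla\tilde\Psi(\tilde\theta_n)=\nabla\hat\Psi(\hat\theta_n)=0$, and

$$c_0|\hat\theta_n-\tilde\theta_n|\le|\nabla\tilde\Psi(\hat\theta_n)-\nabla\hat\Psi(\hat\theta_n)|=O_p(\|\hat p_N-p\|_*)=o_p(n^{-1/2}).$$

(ii) We pass to a single simulator by the method for individual lower bounds in Györfi et al. (2002, Chapter 3). Use the skeleton of Section 4 with $\eta\equiv c_\lambda/4$. The law of the physical data is the same for all these simulators, so those data act only as auxiliary randomization.

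Choose $n_{b_0}<n_{b_0+1}<\cdots$ so that Proposition 4.1 applies to branch $b$ with budget $N(n_b)$ and tolerance $\varepsilon/2$. Fill the branches independently from the corresponding priors. Every resulting simulator belongs to $\mathcal S$ and satisfies (3).

Condition on all branches except $b$, and apply the proposition to $\hat\Delta=-c_\lambda\check\theta_{n_b,1}/(4q)$. Since $4q/c_\lambda\ge1$ and $n\ge Ne^{(1+\varepsilon)G(N)}$, the prior average of

$$\Pr\left\{n_b|\check\theta_{n_b}-\theta^*|^2\ge e^{\varepsilon G(N(n_b))/2}\ \middle|\ \text{simulator}\right\}$$

is at least $1/4$ for every $b$. By the reverse Fatou lemma, there is a fixed simulator for which the limit superior of these probabilities is at least $1/4$. As $G(N(n_b))\to\infty$, the sequence $\sqrt n(\check\theta_n-\theta^*)$ is not bounded in probability for that simulator. $\square$
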